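# Ranking genes under latent variables too weak for principal components, with a rate that depends on their number

Claude

*Autonomous unpublished manuscript*

**Abstract.** High throughput tests are commonly adjusted for latent variables by taking principal components of the residuals. A latent variable can be too weak for principal components and still carry a null gene to the top of the ranking. We determine how much of this harm is unavoidable. Consider $N$ genes, $n$ subjects and $k$ latent variables of arbitrary strength. Let $h$ bound the leverage of any gene on the latent loadings, and put $\delta=h\sqrt{nN}$. For large $\delta$, methods built on a fixed number of principal components have worst case squared error at least of order $\delta$. We show that, for sparse effects, the minimax squared error for one gene is of order
$$1+\delta^{2k/(2k+1)}+\delta\,n^{-1/(2k)}.$$
Up to logarithms, this is also the squared effect size needed to rank a gene ahead of all null genes. Thus principal components can be improved on by a polynomial factor for every fixed $k$, and each additional latent variable changes the exponent.

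## 1. Introduction

Expression studies are often used to produce a short list of genes for further work. Batch effects and other unmeasured variables can reorder that list when they are correlated with the variable of interest. The LEAPP method of Sun, Zhang and Owen (2012) addresses this by rotating the data so that the variable of interest occupies one column. It estimates the latent loadings from principal components of the other columns, and then looks for outliers in a regression of the first column on those loadings. Many later methods use the same two steps.

The theory given for LEAPP concerns one strong latent variable. The simulations also include weak ones. There the authors find little to choose between methods, and they attribute this to the latent effect having become undetectable. They point out as well that their algorithm does not change with the number $k$ of latent variables.

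These observations suggest a question. When the latent variables are too weak for principal components, can their effect on the ranking still be removed, and does it matter how many there are?

We find that much of it can be removed, and that the number matters a great deal. To adjust one gene we need only the inner product between its latent profile and the variable of interest. With $k$ latent variables, a few low order moments of the data determine that number. Those moments remain informative at strengths where the leading principal components are not. In the other direction, $k$ weak latent variables can be arranged in a chain that links the variable of interest to the gene. Evidence about the sign of the confounding must then cross all $k$ links. The two arguments give the same rate.

Section 2 presents the model and our estimator, and reviews related work. Section 3 gives the minimax rate, its consequence for ranking, and a lower bound for principal component methods. Section 4 has conclusions. All proofs are in the Appendix.

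## 2. Notation and models

### 2.1. Data, parameters and latent variables

We use the model from the appendix of Sun, Zhang and Owen (2012), with a known noise variance scaled to one:
$$Y=\gamma g^\top+Z+E,\qquad Z=UV^\top. \tag{2.1}$$
Here $Y\in\mathbb R^{N\times n}$ holds the responses, the unit vector $g\in\mathbb R^n$ is the primary variable, and $\gamma\in\mathbb R^N$ holds the effects. The entries of $E$ are independent $\mathcal N(0,1)$. We treat $Z$ as nonrandom and assume $1\le k<n<N$.

Let $P_U$ and $P_V$ project onto the column and row spaces of $Z$. For $s\ge1$, $0<\rho<1$ and $0<h\le 1$, the class $\mathcal P_k$ consists of the pairs $(\gamma,Z)$ with
$$\operatorname{rank}Z\le k,\qquad \|\gamma\|_0\le s,\qquad \|P_Vg\|\le\rho,\qquad \max_i\,(P_U)_{ii}\le h. \tag{2.2}$$
The third condition bounds the multiple correlation between the primary and latent variables. The fourth bounds leverage. We will need $sh$ to be small, which keeps a sparse $\gamma$ from passing for a latent variable. The coefficient bound for LEAPP has a condition of the same kind. Nothing is assumed about the singular values of $Z$.

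We measure performance in two ways.

- $r_{\rm est}$ is the infimum of those $r$ for which some estimator has $\Pr(|\hat\gamma_i-\gamma_i|^2\le r)\ge0.9$ for every gene $i$, throughout $\mathcal P_k$.
- $r_{\rm rank}$ is the infimum of those $r$ for which some ranking has probability at least $0.9$, throughout $\mathcal P_k$, of putting every gene with $\gamma_i^2\ge r$ ahead of every null gene.

Procedures may be randomized and may use $k$, $\rho$ and $h$. The constants $c,C>0$ depend only on $k$ and $\rho$ unless we say otherwise. We write $e_i$ for the indicator vector of gene $i$. Transposes never include complex conjugation.

### 2.2. Data rotation and principal components

Rotate the subjects so that $g$ is the first coordinate vector, and write $Y=[y,X]$. The matrix $X$ does not involve $\gamma$. A *$K$-component method* is any procedure that uses only $y$, the singular values of $X$, and the rank $K$ truncated SVD of $X$. LEAPP with known noise variance is one example.

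Principal components begin to find a latent variable when its squared singular value is of order $\sqrt{nN}$ [Baik, Ben Arous and Péché (2005)]. At that strength, a gene of leverage $h$ can have squared bias of order
$$\delta=h\sqrt{nN}.$$
For the dimensions of the AGEMAP data, $\sqrt{nN}\approx600$, so $\delta$ exceeds one once some gene has leverage above about $1/600$. For $L\ge1$ define
$$\psi_k(L)=L+L^{1/(2k+1)}\delta^{2k/(2k+1)}+\delta\,n^{-1/(2k)}. \tag{2.3}$$

### 2.3. Estimation from moments

Suppose that we have two independent copies of $\Delta g^\top+Z+E$, where $\Delta$ is the part of $\gamma$ not yet removed. Given $L,T\ge1$, put
$$\Lambda=T\psi_k(L)/h,\qquad \omega_0=\max\{1,\delta/\psi_k(L)\}.$$
By (2.3),
$$\omega_0^{2k}\le n\quad\text{and}\quad L\omega_0^{2k}\le\psi_k(L). \tag{2.4}$$
Let $\ell$ be the largest integer in $[k,2k]$ with $\omega_0^{2\ell}\le n$, and let $\ell'=2k-1-\ell$.

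Add independent imaginary $\mathcal N(0,1)$ noise to each entry of the two copies, and call the results $W$ and $W'$. This makes polynomials in the data unbiased. For gene $i$, put $\hat G=W^\top W/\Lambda$ and $x=W'^\top e_i/\sqrt{h\Lambda}$. The moments that we use are
$$g^\top\hat G^pg\ \ (0\le p\le\ell),\qquad g^\top\hat G^px\ \ (0\le p\le k),\qquad x^\top\hat G^px\ \ (0\le p\le\ell'). \tag{2.5}$$
The last list is empty when $\ell'=-1$.

We fit these moments with a model of dimension $k+1$, in which $g$ again denotes the first coordinate vector. Let $\varepsilon>0$ be the constant from Lemma A.2. An *explanation* consists of:

1. a real number $t$;
2. a real positive semidefinite matrix $G$ of order $k+1$, having a null vector $\kappa$ with $g^\top\kappa=1$ and $\|\kappa\|^2\le1/(1-\rho^2)$;
3. complex symmetric matrices $S_0,\dots,S_{\ell-1}$ with $\|J^{-1}S_jJ^{-1}\|\le\varepsilon$, where $J=(I+G)^{1/2}$;
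4. complex vectors $u_0,\dots,u_k$ with $\|J^{-1}u_j\|\le2$, and complex numbers $w_0,\dots,w_{\ell'}$ with $|w_j|\le1$.

From these we form
$$Q(z)=zI-G-\sum_jS_jz^{-j},\qquad u(z)=\sum_ju_jz^{-j},\qquad w(z)=\sum_jw_jz^{-j-1},$$
and the $2\times2$ matrix function
$$F(z)=B(z)^\top Q(z)^{-1}B(z)+\operatorname{diag}(0,w(z)),\qquad B(z)=[\,g,\ tg+u(z)\,]. \tag{2.6}$$
The explanation *fits* if the coefficients of $z^{-p-1}$ in the expansions of $F_{11}$, $F_{12}$ and $F_{22}$ at infinity equal the three lists in (2.5), respectively.

Let $\hat t$ be the midpoint of the range of $t$ over explanations that fit, or zero if none does. Our estimate is $\hat\Delta_i=\sqrt{h\Lambda}\,\hat t$. If the two copies have noise variance $\sigma^2$, we divide them by $\sigma$ and multiply the estimate by $\sigma$.

### 2.4. Gene identification

Large effects contaminate the moments, so we remove them in rounds. Each round needs fresh data, which we obtain by adding noise.

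Add to $tY$ a matrix of independent Brownian bridges on $0\le t\le 1$. The result is a Brownian motion with drift $\mathbb EY$. Its rescaled increments are independent copies of $Y$ with any noise variances whose reciprocals sum to at most one. We take one copy with variance $4$, two with variance $8$, and two with variance $2^{j+3}$ for each $j\ge1$.

Let $c_0,C_0$ be the constants from Proposition A.4. Put $T_0=10(1+2C_0)$ and $\theta_j^2=8T_04^j\psi_k(\log N)$. The algorithm is as follows.

1. Let $y_0$ be the first column of the copy with variance 4. Find the least $j\ge1$ with $c_0\theta_j^2\ge4\|y_0\|^2+16T_0N$. Set $\tilde\gamma=0$.
2. Subtract $\tilde\gamma g^\top$ from the two copies with variance $2^{j+3}$. Compute $\hat\Delta$ with $L=\log N$ and $T=2^jT_0$.
3. Set $\bar\gamma=\tilde\gamma+\hat\Delta$, and then $\tilde\gamma_i=\bar\gamma_i1\{|\bar\gamma_i|>C_0\theta_j\}$.
4. If $j>1$, reduce $j$ by one and return to step 2. Otherwise rank the genes by $|\bar\gamma_i|$.
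5. Subtract $\tilde\gamma g^\top$ from the two copies with variance 8. Compute $\hat\Delta$ with $L=1$ and $T=T_0$, and report $\hat\gamma=\tilde\gamma+\hat\Delta$.

There are $O(\log(N+\|y_0\|))$ rounds. Each takes $O(n^2N)$ operations, plus one semialgebraic problem per gene whose size depends only on $k$.

### 2.5. Other methods

Wang, Zhao, Hastie and Owen (2017) show that a version of LEAPP matches the oracle that observes the latent variables. Their squared singular values are of order $nN$. McKennan and Nicolae (2019) correct an attenuation bias and so allow squared singular values as small as order $N$. Both papers assume bounded loadings. Our hardest cases have squared singular values below $\sqrt{nN}$.

Estimating $\gamma_i$ is close to imputing one entry of $Z$. Zhu (2019) finds the minimax rate for a missing entry of a rank one matrix with bounded entries. He also shows that an unknown number of factors limits inference. Under his entry bound, nothing useful can be done below the principal component threshold. We bound leverage instead, so that entries may be large, and we treat every fixed rank. We know of no earlier rate for this problem whose exponent depends on the rank.

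Several of our tools are borrowed. Kong and Valiant (2018) use similar moments to estimate explained variance from too little data to fit a regression. The use of imaginary noise to remove bias goes back to Stefanski (1989). Lemma A.2 is a quantitative relative of uniqueness results for partial realizations of linear systems [Tether (1970)]. Our lower bound uses the information percolation theorem of Abbe and Boix-Adserà (2020); see also Polyanskiy and Wu (2020).

## 3. Worst case performance

Our main result gives the error for one gene up to a constant factor, for all $n<N$.

**Theorem 3.1.** *If $sh\log N\le c$, then*
$$c\,\psi_k(1)\le r_{\rm est}\le C\,\psi_k(1),\qquad\text{where}\quad\psi_k(1)=1+\delta^{2k/(2k+1)}+\delta\,n^{-1/(2k)}.$$
*The estimator of Section 2.4 attains the upper bound. The lower bound needs no condition on $sh$.*

A ranking has to control all genes at once, which brings in a logarithm.

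**Theorem 3.2.** *If $sh\le c$, then*
$$c\,\{\log N+\psi_k(1)\}\le r_{\rm rank}\le C\,\psi_k(\log N).$$
*The ranking of Section 2.4 attains the upper bound.*

These two bounds differ by a factor of at most $C(\log N)^{1/(2k+1)}$. They agree up to a constant whenever the first or last term of $\psi_k(\log N)$ is the largest.

No second step can recover these rates from a fixed number of principal components, even when there is only one latent variable.

**Theorem 3.3.** *There are absolute constants $c,C>0$ for which the following holds. Let $1\le K<n$ and $\delta\ge C(K+\log N)$. If only $K$-component methods are allowed, then $r_{\rm est}$ and $r_{\rm rank}$ are both at least $c\rho^2\delta/K$.*

The table compares the orders of the squared error. The last column is a lower bound for fixed $K$.

| Range of $\delta$ | $k=1$ | $k=2$ | $k=3$ | $K$ components |
|---|---|---|---|---|
| $\log N\ll\delta\le n$ | $\delta^{2/3}$ | $\delta^{4/5}$ | $\delta^{6/7}$ | $\delta$ |
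| $\delta\ge n^{3/2}$, $\delta\gg\log N$ | $h\sqrt N$ | $h\sqrt N\,n^{1/4}$ | $h\sqrt N\,n^{1/3}$ | $h\sqrt N\,n^{1/2}$ |

For example, take $n\asymp N$ and $h=N^{-1/2}$. One, two and three latent variables then give squared errors of order $N^{1/3}$, $N^{2/5}$ and $N^{3/7}$. Principal components give at least $N^{1/2}$.

The gain fades as $k$ grows. Proposition A.1 has explicit constants. With $k=\lceil\log n\rceil$ and $\delta\ge3k$, it gives a lower bound of order $\rho^2\delta/k^3$ for all methods.

## 4. Conclusions

The threshold at which principal components find a latent variable is not the limit for adjusting a ranking. Below that threshold, an optimal method examines the residuals together with the primary column and the gene being tested. How much it gains depends on the number of latent variables, so the case $k=1$ does not represent the others.

Our results are about worst case rates. The constants in the algorithm are large, and we have not tried it on data. We assume Gaussian noise of known variance. Unknown gene variances, which LEAPP estimates, may change the rate. The factor $(\log N)^{1/(2k+1)}$ in Theorem 3.2 also remains open.

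## Appendix

### A.1. A chain of latent variables

We use priors with a uniform sign $\xi$, under which $\gamma=\tau e_1$ when $\xi=1$ and $\gamma=\tau e_2$ when $\xi=-1$. Suppose that no rule guesses $\xi$ with probability $0.9$ or more. Then
$$r_{\rm rank}\ge\tau^2\quad\text{and}\quad r_{\rm est}\ge\tau^2/4. \tag{A.1}$$
Otherwise we could guess $\xi$ from the order of the two genes, or by comparing $\hat\gamma_1$ with $\tau/2$.

We need the following case of Theorem 3.6 and Proposition 3.2 in the arXiv version of Abbe and Boix-Adserà (2020).

> Put independent uniform signs $\sigma_a$ on the vertices of a finite graph. On each edge $ab$ observe $Y_{ab}=\vartheta_{ab}\sigma_a\sigma_b+\mathcal N(0,1)$, with independent noise. Then for any two vertices $o$ and $*$, $\mathbb E[\mathbb E(\sigma_o\sigma_*\mid Y)^2]$ is at most the probability that they are connected when each edge is open independently with probability $\mathbb E\tanh^2(\vartheta_{ab}Y_{ab})$.

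That edge probability is at most $\min\{1,\vartheta_{ab}^2(1+\vartheta_{ab}^2)\}\le\min(1,2\vartheta_{ab}^2)$.

**Proposition A.1.** *Let $\delta\ge3k$ and $\phi=\max\{\delta^{2k/(2k+1)},\delta n^{-1/(2k)}\}$. Then (A.1) holds with $\tau^2=\rho^2\phi/(25k^3)$.*

*Proof.* Choose disjoint sets $\mathcal R_1,\dots,\mathcal R_k$ of $q=\lfloor(N-2)/k\rfloor$ genes, avoiding genes 1 and 2. Choose disjoint sets $\mathcal C_1,\dots,\mathcal C_k$ of $m=\lfloor(n-1)/k\rfloor$ columns, avoiding column 1. Then $N\le3kq$ and $n\le2km$. Also $h\ge\delta/N\ge1/q$.

Let $d_j$ have entries $\pm q^{-1/2}$ on $\mathcal R_j$, and let $v_j$ have entries $\pm m^{-1/2}$ on $\mathcal C_j$. Their other entries are zero, and all signs are independent and uniform. Put
$$\beta=\rho/\sqrt k,\qquad \mu^2=\phi/(100k^2),\qquad \lambda^2=k\mu^2/h,\qquad v_0=\beta g,\qquad a=e_1-e_2,$$
and
$$Z=\sum_{j=1}^k(\lambda d_j+\xi\mu a)(v_j-v_{j-1})^\top,\qquad \gamma=\beta\mu(e_1+e_2+\xi a).$$
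This has the required form, with $\tau=2\beta\mu$.

First we check (2.2). The matrix $U$ with columns $\lambda d_j+\xi\mu a$ has $U^\top U\succeq\lambda^2I$. Its leverages are therefore at most $\max(1/q,k\mu^2/\lambda^2)=h$. The vector $\kappa=g+\beta\sum_{j\ge1}v_j$ satisfies $Z\kappa=0$. Hence $1-\|P_Vg\|^2\ge\|\kappa\|^{-2}=1/(1+\rho^2)$, and so $\|P_Vg\|\le\rho$.

In rows 1 and 2 the sum defining $Z$ telescopes, and the mean of $Y$ there is
$$\beta\mu(e_1+e_2)g^\top+\xi\mu av_k^\top.$$
Only the difference of these two rows on $\mathcal C_k$ depends on the signs.

The data thus form a graph model of the kind quoted above. Its vertices are the chosen genes and columns, a vertex $o$ for column 1, and a vertex $*$ with sign $\xi$. Fixing $\sigma_o=1$ changes nothing, because the observations and $\sigma_o\sigma_*$ are invariant under a global sign change. The edges are:

- from $o$ to $\mathcal R_1$, with $\vartheta^2=\beta^2\lambda^2/q$;
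- from $\mathcal R_j$ to $\mathcal C_j$, and to $\mathcal C_{j-1}$ if $j>1$, with $\vartheta^2=\lambda^2/(qm)$;
- from $\mathcal C_k$ to $*$, with $\vartheta^2=2\mu^2/m$.

A self-avoiding path from $o$ to $*$ alternates between genes and columns, and it visits $p\ge k$ of each. We sum the edge probabilities over the choices at each step. The first step contributes at most $2\lambda^2$. A step from a gene to a column contributes at most $4\lambda^2/q$, and one from a column to a gene at most $4\lambda^2/m$. The last step contributes at most $\min(1,4\mu^2/m)$.

Put $\chi=16\lambda^4/(qm)$. Then $\chi\le96k^4\mu^4/\delta^2\le0.01(\phi/\delta)^2\le0.01$. A union bound over paths gives
$$\mathbb E[\mathbb E(\xi\mid Y)^2]\le\tfrac12\min(m,4\mu^2)\sum_{p\ge k}\chi^p\le0.01\min(n,\phi)(\phi/\delta)^{2k}\le0.01.$$
The last inequality holds for either value in the maximum defining $\phi$. No rule guesses $\xi$ with probability above $0.55$. ∎

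*Proof of the lower bounds in Theorems 3.1 and 3.2.* With $Z=0$ and $\tau=1$, the best guess of $\xi$ succeeds with probability below $0.77$. Thus $r_{\rm est}\ge1/4$ and $r_{\rm rank}\ge1$. This handles $\delta<3k$, and Proposition A.1 handles $\delta\ge3k$.

For the term $\log N$, take $Z=0$ and $\gamma=\tau e_i$ with $\tau^2=(\log N)/10$. Let $A_i$ be the event that gene $i$ is ranked first. Write $\Pr_i$ for the law under $\gamma=\tau e_i$ and $\Pr_0$ for the law under $\gamma=0$. By Cauchy–Schwarz,
$$\frac1N\sum_i{\Pr}_i(A_i)\le\frac1N\sum_i\{e^{\tau^2}{\Pr}_0(A_i)\}^{1/2}\le(e^{\tau^2}/N)^{1/2}<0.9.\qquad∎$$

### A.2. The moments determine the effect

The next lemma is deterministic. It allows the eigenvalues of $G$ to be of any size.

**Lemma A.2.** *There are $\varepsilon,C>0$, depending only on $k$ and $\rho$, such that any two explanations fitting the same moments have $|t-t'|\le C$.*

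*Proof.* Primes mark the second explanation, except that $\ell'$ keeps its meaning. Let $M\ge4$ be a constant chosen below, and put $\varepsilon=M^{-4k-2}$.

*Step 1: a spectral gap.* Together, $G$ and $G'$ have at most $2k$ nonzero eigenvalues. One of the intervals $(M^{2j},M^{2j+2})$, $0\le j\le2k$, therefore contains none of them. For that $j$ let $r=M^{2j+1}$. Every eigenvalue is either *small*, at most $r/M$, or *large*, at least $rM$.

On the annulus $r\le|z|\le rM/2$, the matrix $R=J(zI-G)^{-1}J$ is normal with eigenvalues $(1+\lambda)/(z-\lambda)$. Hence $\|R\|\le4$. Also $\|J^{-1}\sum_jS_jz^{-j}J^{-1}\|\le2\varepsilon$. A Neumann series shows that $Q$ is invertible on the annulus, with
$$\|JQ^{-1}J\|\le8,\qquad\|JQ^{-1}J-R\|\le64\varepsilon. \tag{A.2}$$
Invertibility persists if all the $S_j$ are multiplied by a number in $[0,1]$. So the winding number of $\det Q$ on $|z|=r$ equals the number of small eigenvalues of $G$, which is at least one. On very large circles the winding number is $k+1$. Thus $\det Q$ has at most $k$ zeros in $|z|\ge r$, and all have modulus above $rM/2$. The same holds for $\det Q'$.

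*Step 2: a contour identity.* Let $\Pi(z)=\prod(1-z/\zeta)$, where $\zeta$ runs with multiplicity over the zeros of $\det Q\det Q'$ in $|z|\ge r$. Its degree is at most $2k$. By Schur complements,
$$\det\begin{pmatrix}Q&0&B\\0&-Q'&B'\\B^\top&B'^\top&-\operatorname{diag}(0,w-w')\end{pmatrix}=\pm\det Q\,\det Q'\,\det(F-F').$$
The left side is a polynomial in $z$ and $1/z$. Hence $\Pi\det(F-F')$ is analytic on $|z|\ge r$.

Both explanations fit, so at infinity the $11$, $12$ and $22$ entries of $F-F'$ are $O(z^{-\ell-2})$, $O(z^{-k-2})$ and $O(z^{-\ell'-2})$. Since $\ell+\ell'=2k-1$, we get $\det(F-F')=O(z^{-2k-3})$. Therefore $z^2\Pi\det(F-F')$ vanishes at infinity, and
$$\text{the average of }z^2\,\Pi(z)\det(F(z)-F'(z))\text{ over }|z|=r\text{ is zero.} \tag{A.3}$$

*Step 3: evaluation on the circle.* Put $f_0=g^\top Q^{-1}g$, $f_1=g^\top Q^{-1}u$ and $f_2=u^\top Q^{-1}u+w$. By (A.2), these are bounded on $|z|=r$ by an absolute constant.

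Subtracting $t'$ from both $t$ and $t'$ transforms $F-F'$ by a congruence of determinant one. With $\tau=t-t'$, it follows that
$$\begin{aligned}\det(F-F')&=(f_0-f_0')(\tau^2f_0+2\tau f_1+f_2-f_2')-(\tau f_0+f_1-f_1')^2\\&=-\tau^2f_0f_0'+O(1+|\tau|).\end{aligned}$$

Let $\alpha$ be the squared norm of the projection of $g$ onto the eigenvectors of $G$ with small eigenvalues. Then $1\ge\alpha\ge\|\kappa\|^{-2}\ge1-\rho^2$. On the circle, the spectral decomposition of $G$ and (A.2) give
$$|zf_0-\alpha|\le2/M+64r\varepsilon\le66/M,$$
and likewise for $f_0'$. Also $|\Pi-1|\le(1+2/M)^{2k}-1$.

Choose $M$ so large that $|\Pi|\le2$ and $\operatorname{Re}(z^2\Pi f_0f_0')\ge(1-\rho^2)^2/2$ on the circle. Then (A.3) gives $\tau^2\le Cr^2(1+|\tau|)$. Since $r\le M^{4k+1}$, this bounds $|\tau|$. ∎

### A.3. The truth is an explanation

By *complex noise* we mean an array whose entries have independent $\mathcal N(0,1)$ real and imaginary parts.

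**Lemma A.3.** *Let $\mathcal E$ be a complex noise matrix. Let $\mathcal M$ be an alternating product of $p\ge1$ factors $\mathcal E$ and $\mathcal E^\top$, with inner dimensions $n_1,\dots,n_{p-1}$. For fixed complex vectors $a$ and $b$,*
$$\mathbb E|a^\top\mathcal Mb|^2\le2^pp!\,\|a\|^2\|b\|^2\,n_1\cdots n_{p-1}.$$

*Proof.* Expand $a^\top\mathcal Mb$ as a sum over index paths. Distinct monomials in the entries of $\mathcal E$ are orthogonal. A monomial with exponents $m_1,m_2,\dots$ has second absolute moment $2^p\prod m_j!$, and it arises from at most $p!/\prod m_j!$ paths. Apply Cauchy–Schwarz to its coefficient. The squared moduli of the path coefficients sum to $\|a\|^2\|b\|^2n_1\cdots n_{p-1}$. ∎

**Proposition A.4.** *There are $c_0,C_0>0$, depending only on $k$ and $\rho$, for which the following holds. Let $Z$ satisfy (2.2), let the two copies in Section 2.3 have noise variance $\sigma^2$, and put $\theta^2=\sigma^2T\psi_k(L)$. If $\Delta$ is fixed with $h\|\Delta\|^2\le c_0\theta^2$, then for any set $\mathcal I$ of at most $e^L$ genes,*
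$$\Pr\Big(\max_{i\in\mathcal I}|\hat\Delta_i-\Delta_i|>C_0\theta\Big)\le C_0/T.$$

*Proof.* By scaling we may take $\sigma=1$, so that $\theta^2=h\Lambda$. Put $c_0=(\varepsilon/6)^2$. By Lemma A.2, it suffices to show the following with probability at least $1-C/T$: for each $i\in\mathcal I$, some explanation with $t=\Delta_i/\theta$ fits.

*Step 1: a candidate.* Choose an orthonormal basis of $\mathbb R^n$ that begins with $g$ and whose first $k+1$ vectors span a space containing the rows of $Z$. This change of basis preserves the moments and the law of the noise. Split all matrices and vectors after coordinate $k+1$. Then
$$W=[W_1,W_2],\qquad W_1=Z_1+\Delta g^\top+\mathcal E_1,\qquad x=tg+(Z^\top e_i+\eta)/\theta,$$
where $\mathcal E_1$, $W_2$ and $\eta=(\eta_1,\eta_2)$ are independent complex noise.

Put $G=Z_1^\top Z_1/\Lambda$. It has the required null vector $\kappa=(I-P_V)g/\|(I-P_V)g\|^2$. With $H=W_2^\top W_2/\Lambda$ and $\hat G_{12}=W_1^\top W_2/\Lambda$, define
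$$\begin{aligned}
S_0&=W_1^\top W_1/\Lambda-G,&S_j&=\hat G_{12}H^{j-1}\hat G_{12}^\top&&(j\ge1),\\
u_0&=(Z_1^\top e_i+\eta_1)/\theta,&u_j&=\hat G_{12}H^{j-1}\eta_2/\theta&&(j\ge1),\\
w_j&=\eta_2^\top H^j\eta_2/\theta^2&&&&(j\ge0).
\end{aligned}$$
For large $|z|$, block inversion shows that $[g,x]^\top(zI-\hat G)^{-1}[g,x]$ equals (2.6) with all three sums infinite.

Now truncate the sums as in Section 2.3. This changes $Q^{-1}$ by $O(z^{-\ell-2})$, $u$ by $O(z^{-k-1})$ and $w$ by $O(z^{-\ell'-2})$. Since $\ell'<k\le\ell$, the coefficients in (2.5) do not change. It remains to check the norm bounds.

*Step 2: bounds that involve only $W$.* Let
$$A=Z_1J^{-1}/\sqrt\Lambda,\qquad A_*=A+\Delta g^\top J^{-1}/\sqrt\Lambda,\qquad\Omega=A_*+\mathcal E_1J^{-1}/\sqrt\Lambda.$$
Then $\|A\|\le1$. The columns of $A$ lie in the column space of $Z$, so $\|A^\top e_i\|\le\sqrt h$. Also $\|A_*-A\|\le\varepsilon/6$, whence $\|A_*^\top A_*-A^\top A\|\le\varepsilon/2$. The matrix $\Omega$ is independent of $W_2$, and $\mathbb E\|\Omega\|_F^4\le C(1+N/\Lambda)^2$.

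For $j\ge1$ we have
$$J^{-1}S_0J^{-1}=\Omega^\top\Omega-A^\top A,\qquad J^{-1}S_jJ^{-1}=\Omega^\top(W_2W_2^\top/\Lambda)^j\,\Omega,$$
$$D_j:=J^{-1}\hat G_{12}H^{j-1}=\Omega^\top W_2H^{j-1}/\sqrt\Lambda.$$
Put $\omega=\sqrt{nN}/\Lambda$. Apply Lemma A.3 entry by entry, conditioning on $\Omega$ in the second and third lines below. Using $n\le N$, we get for $1\le j\le2k$
$$\begin{aligned}
\mathbb E\|\Omega^\top\Omega-A_*^\top A_*\|_F^2&\le C(1/\Lambda+N/\Lambda^2)\le C(\omega+\omega^2)/n,\\
\mathbb E\|J^{-1}S_jJ^{-1}\|_F^2&\le C(1+N/\Lambda)^2n^jN^{j-1}\Lambda^{-2j}\le C(\omega^{2j}+\omega^{2j+2})/n,\\
\mathbb E\|D_j\|_F^2&\le C(1+N/\Lambda)\,n(nN)^{j-1}\Lambda^{1-2j}\le C(\omega^{2j-1}+\omega^{2j}),\\
\mathbb E\|H^j\|_F^2&\le Cn^{j+1}N^j\Lambda^{-2j}=Cn\omega^{2j}.
\end{aligned}$$

By definition, $\omega\le\omega_0/T$ and $\omega_0^{2\ell}\le n$. If $\ell'\ge0$, then $\ell<2k$, so $n<\omega_0^{2\ell+2}$ and hence $n\omega_0^{2\ell'}\le\omega_0^{4k}$. By Markov's inequality, with probability at least $1-C/T$,
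$$\begin{aligned}
\|J^{-1}S_jJ^{-1}\|&\le\varepsilon&&(0\le j<\ell),\\
\|D_j\|_F&\le\omega_0^k&&(1\le j\le k),\\
\|H^j\|_F&\le\omega_0^{2k}&&(0\le j\le\ell').
\end{aligned} \tag{A.4}$$
The last bound is deterministic when $j=0$.

*Step 3: bounds for each gene.* Condition on a $W$ that satisfies (A.4). We have
$$J^{-1}u_0=A^\top e_i/\sqrt h+J^{-1}\eta_1/\theta,\qquad J^{-1}u_j=D_j\eta_2/\theta\quad(j\ge1).$$
The vector $A^\top e_i/\sqrt h$ has norm at most one. By (2.4), $\theta^2\ge TL\omega_0^{2k}$. So the remaining terms are centered Gaussian vectors with mean squared norm at most $C/(TL)$. Each $w_j$ is a centered Gaussian quadratic form with standard deviation at most $C/(TL)$.

Gaussian concentration and the Hanson–Wright inequality now show that the bounds on $u_j$ and $w_j$ fail with probability at most $Ce^{-cTL}$. Summing over $\mathcal I$ gives $Ce^{L-cTL}$, which is at most $C/T$ when $T\ge2/c$. For smaller $T$ the proposition holds trivially once $C_0$ is large enough. ∎

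### A.4. Proof of the upper bounds in Theorems 3.1 and 3.2

Assume that $sh\le\min\{1/2,c_0/(16C_0^2)\}$. The principal submatrix of $P_U$ on the support of $\gamma$ has trace at most $sh$. Hence $\|P_U\gamma\|^2\le\|\gamma\|^2/2$, and
$$\|\gamma\|^2\le2\|(I-P_U)\gamma\|^2\le2\|\gamma+Zg\|^2.$$
We have $y_0=\gamma+Zg+2\epsilon$ with $\epsilon\sim\mathcal N(0,I_N)$. By Markov's inequality, $\|\gamma\|^2\le4\|y_0\|^2+16T_0N$ with probability at least $1-1/T_0$. On this event the first round begins with
$$h\|\gamma-\tilde\gamma\|^2\le c_0\theta_j^2. \tag{A.5}$$

Suppose that (A.5) holds at the start of round $j$. The copies used in that round are independent of all earlier data, and $\theta_j^2=2^{j+3}\cdot2^jT_0\,\psi_k(\log N)$. Proposition A.4, applied conditionally, gives $\|\bar\gamma-\gamma\|_\infty\le C_0\theta_j$ except with probability $C_02^{-j}/T_0$.

After thresholding, $\tilde\gamma$ vanishes off the support of $\gamma$, and $\|\tilde\gamma-\gamma\|_\infty\le2C_0\theta_j$. Therefore
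$$h\|\gamma-\tilde\gamma\|^2\le4C_0^2sh\,\theta_j^2=16C_0^2sh\,\theta_{j-1}^2\le c_0\theta_{j-1}^2. \tag{A.6}$$
This is (A.5) for the next round.

All rounds thus succeed with probability at least $1-(1+C_0)/T_0\ge0.9$. Then $\|\bar\gamma-\gamma\|_\infty\le C_0\theta_1$, and every gene with $|\gamma_i|>2C_0\theta_1$ is ranked ahead of every null gene. This proves Theorem 3.2.

For Theorem 3.1, assume also that $sh\log N\le c_0/(16C_0^2)$. Step 5 uses $\theta^2=8T_0\psi_k(1)$, and $\theta_0^2\le\theta^2\log N$. By (A.6) with $j=1$,
$$h\|\gamma-\tilde\gamma\|^2\le16C_0^2sh\,\theta^2\log N\le c_0\theta^2.$$
Proposition A.4 with $\mathcal I=\{i\}$ gives $|\hat\gamma_i-\gamma_i|\le C_0\theta$. The total failure probability is at most $(1+2C_0)/T_0=0.1$. ∎

### A.5. Proof of Theorem 3.3

Constants in this section are absolute. Put $m=n-1$, and for a small constant $b>0$ let
$$\nu^2=b\sqrt{mN}/K,\qquad\mu^2=h\nu^2/4,\qquad\lambda^2=\nu^2-2\mu^2.$$
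The condition on $\delta$ lets us assume $\nu\ge1$.

Let $d$ be a uniform unit vector supported on genes $3,\dots,N$. Let $v$ be an independent uniform unit vector orthogonal to $g$. With $a=e_1-e_2$, take
$$U=\lambda d+\mu a,\qquad V=v-\xi\rho g,\qquad\gamma=\rho\mu(e_1+e_2+\xi a).$$
Here $\|U\|=\nu$ and $\tau^2=4\rho^2\mu^2\ge c\rho^2\delta/K$. Since $h\ge\delta/N\ge C(\log N)/N$, we have $\max_id_i^2\le h$ with probability at least $0.99$, and then (2.2) holds. It suffices to show that no $K$-component method guesses $\xi$ with probability above $0.6$.

*Step 1: a symmetry.* The matrix $X=Uv^\top+\text{noise}$ does not involve $\xi$, and
$$y=\rho\mu(e_1+e_2)-\xi\rho\lambda d+\text{noise}.$$
Let $\mathcal D$ denote the singular values and the truncated SVD of $X$. Let $\hat P$ project onto the $K$ leading left singular vectors, and let $P$ project onto the span of those vectors, $e_1$ and $e_2$.

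For every orthogonal $O$ fixing $e_1$ and $e_2$, the pair $(Od,OX)$ has the law of $(d,X)$. So the conditional law of $d$ given $\mathcal D$ is invariant under the reflection $2P-I$. That is, $-d$ and $d-2Pd$ have the same conditional law. The total variation distance between the laws of $(\mathcal D,y)$ under $\xi=\pm1$ is therefore at most
$$\mathbb E\min(1,\nu\|Pd\|). \tag{A.7}$$

*Step 2: the components miss $U$.* Let $\sigma_j$ be the singular values of $X$. Expand $X^\top X-NI$, and use $\nu^2\le\sqrt{mN}$ with the standard bound on the singular values of a Gaussian matrix. This shows that the event
$$\mathcal A=\{\max_j|\sigma_j^2-N|\le C_1\sqrt{mN}\}$$
has probability at least $0.99$ for an absolute $C_1$.

Write $\bar u=U/\nu$. The joint law of $\|\hat P\bar u\|$ and the $\sigma_j$ does not depend on $\bar u$. In this step we may therefore take $\bar u$ uniform on the sphere in $\mathbb R^N$. The posterior density of $(\bar u,v)$ is then proportional to $\exp(\nu\bar u^\top Xv)$.

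Define $\Psi$ by $\Psi(\|z\|^2)=\mathbb Ee^{z^\top\bar u}$. Then $\Psi(t)=\sum_p(t/4)^p/\{p!\,(N/2)_p\}$, where $(\cdot)_p$ is the rising factorial. So $0\le\Psi'\le\Psi/(2N)$ and $0\le\Psi''\le\Psi/(4N^2)$ for $t\ge0$. Differentiating twice in $z$ gives
$$\mathbb E(\bar u\bar u^\top\mid X,v)\preceq I/N+\nu^2Xvv^\top X^\top/N^2. \tag{A.8}$$

In the basis of right singular vectors, $v$ has posterior density proportional to $\Psi(\nu^2\sum_j\sigma_j^2v_j^2)$. Integrating $v_jv_l$ by parts along the rotation $v_j\partial_l-v_l\partial_j$ gives
$$\mathbb E(v_j^2-v_l^2\mid X)=2\nu^2(\sigma_j^2-\sigma_l^2)\,\mathbb E\{(\Psi'/\Psi)v_j^2v_l^2\mid X\}.$$
On $\mathcal A$, summing over $l$ yields $m\,\mathbb E(v_j^2\mid X)-1\le2C_1bm\,\mathbb E(v_j^2\mid X)$. For small $b$ this gives $\mathbb E(v_j^2\mid X)\le2/m$. By (A.8),
$$\nu^2\,\mathbb E(\|\hat P\bar u\|^2;\mathcal A)\le K\nu^2/N+CK\nu^4/(mN)\le Cb.$$

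*Step 3: conclusion.* Return to the original prior. Given $U$, the matrix $\mathbb E(\hat P1_{\mathcal A}\mid U)$ commutes with all orthogonal maps that fix $\bar u$, and its trace is at most $K$. So $\bar u$ is an eigenvector, and the other eigenvalues are at most $K/(N-1)$. Hence
$$\nu^2\,\mathbb E(\|\hat Pz\|^2;\mathcal A)\le Cb\qquad\text{for }z=d,\ e_1,\ e_2.$$
For small $b$, Markov's inequality shows that with probability at least $0.9$,
$$\nu^2\|\hat Pd\|^2\le1/200\quad\text{and}\quad\|\hat Pe_1\|^2+\|\hat Pe_2\|^2\le1/2.$$

The second bound shows that the leading singular vectors, with their first two coordinates deleted, have Gram matrix at least $I/2$. Since $d$ vanishes in those coordinates, $\|Pd\|^2\le2\|\hat Pd\|^2$. Thus (A.7) is at most $0.2$, and $\xi$ can be guessed with probability at most $0.6$. ∎

## References

Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.* **30**. arXiv:1806.03227.

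Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* **33** 1643–1697.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

McKennan, C. and Nicolae, D. (2019). Accounting for unobserved covariates with varying degrees of estimability in high-dimensional biological data. *Biometrika* **106**. arXiv:1801.00865.

Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.* **2**.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* **18**.

Sun, Y., Zhang, N. R. and Owen, A. B. (2012). Multiple hypothesis testing adjusted for latent variables, with an application to the AGEMAP gene expression data. *Ann. Appl. Stat.* **6** 1664–1688.

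Tether, A. J. (1970). Construction of minimal linear state-variable models from finite input-output data. *IEEE Trans. Automat. Control* **15**.

Wang, J., Zhao, Q., Hastie, T. and Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. *Ann. Statist.* **45**. arXiv:1508.04178.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
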